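# Universality of the Affine Combination of Multiple Diffusion Strategies under Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine combination lets each agent of a network merge several diffusion strategies. To merge any number $M$ of them, Jin, Chen, Richard, Chen and Sayed proposed a sign-based scheme whose coefficients are normalized by their sum. We ask whether this scheme is universal. We assume that the component errors are conditionally Gaussian, that their covariance converges faster than $n^{-1/4}$ to a nonsingular limit, and that the optimal coefficients are generic. The answer does not depend on the step-size of the scheme. For $M=2$, the time-averaged excess mean-square error (EMSE) converges almost surely to that of the best affine combination. For $M\ge3$, an explicit index $D$ of the component EMSEs and cross-EMSEs decides: the same conclusion holds if $D>1$, whereas the time-averaged EMSE is almost surely unbounded if $D<1$. The index exceeds one whenever the best combination is convex, and can be negative otherwise. For $M=2$ with a strictly convex optimum, the upper limit of the EMSE is exactly the EMSE of the better component.

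## I. INTRODUCTION

Diffusion strategies let the agents of a network learn from streaming data by alternating local updates with exchanges among neighbors [1]. Their accuracy depends on parameters that are hard to choose beforehand. For stand-alone filters, a standard remedy is to run several filters and learn a convex [2] or affine [3], [4] mixture of their outputs. Jin *et al.* carried this idea over to networks [5], [6]. A combination is called universal if its long-run EMSE does not exceed that of its best component. Other notions, which compare agents with one another, are studied in [7].

The universality analysis in [5] concerns two strategies and neglects the variance of the mixing coefficient. For $M$ strategies, [5, App. A] proposes a different scheme, in which $M$ auxiliary variables follow a sign rule with a constant step-size and are divided by their sum. No analysis accompanies it, and we know of none since. The affine recursions for many filters studied in [8] impose the constraint linearly and do not cover it. It is natural to ask whether this scheme is universal, and for which step-sizes.

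The normalization has two opposing effects. When the auxiliary variables grow, the effective step-size falls. When their sum nearly vanishes, the error bursts. The first effect is known for gradient descent on smooth scale-invariant costs [9], [10], which is the closest earlier work. There, each update is orthogonal to the parameter vector, so its norm can only grow. Here the update is not a gradient, the cost is unbounded, and for $M\ge3$ the norm can shrink. We determine which effect prevails by adapting Lamperti's Lyapunov method for near-critical random walks [11], [12].

For conditionally Gaussian errors with a convergent covariance and generic optimal coefficients (A1–A3 below), our contributions are the following:

- For $M\ge3$, we find an index $D$ such that every step-size gives zero time-averaged misadjustment if $D>1$, and no step-size gives universality if $D<1$. The case $D=1$ is left open.
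- We show that $D>1$ whenever the optimal coefficients are nonnegative, and give three strategies with $D<0$.
- For $M=2$, we prove zero time-averaged misadjustment for every step-size. For a strictly convex optimum, we also obtain the exact upper limit of the EMSE and the exact decay of the effective step-size.

**Notation.** Vectors and matrices are in boldface, and $\mathbf 1$ is the all-one vector. We write $a\wedge b=\min\{a,b\}$, and $f\asymp g$ if $f/g$ lies between two positive constants. "Almost surely" is abbreviated a.s.

## II. NETWORK MODEL

The combination layer does not act back on the components. We therefore study one agent and drop its index; the network EMSE is the sum over agents. The agent observes $d_n=\boldsymbol x_n^\top\boldsymbol w^\star+z_n$ and holds $M$ estimates $\boldsymbol w_n^{(i)}$, with errors

$$e_n^{(i)}=\tilde e_n^{(i)}+z_n,\qquad \tilde e_n^{(i)}=\boldsymbol x_n^\top(\boldsymbol w^\star-\boldsymbol w_n^{(i)}).$$

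Let $\boldsymbol e_n$ collect the $e_n^{(i)}$, and let $\mathcal F_n$ be the history of the network before time $n$.

**A1:** Given $\mathcal F_n$, the $\tilde e^{(i)}_n$ are zero-mean and jointly Gaussian, and $z_n\sim\mathcal N(0,\sigma_z^2)$ is independent of them, with $\sigma_z>0$.

**A2:** The conditional covariance $\boldsymbol K_n$ of $\boldsymbol e_n$ satisfies $\|\boldsymbol K_n-\boldsymbol K\|=o(n^{-1/4})$ a.s., for a deterministic $\boldsymbol K\succ0$.

A1 holds for arbitrary component strategies if regressors and noise are zero-mean Gaussian, independent of each other and of the past. With a fixed positive-definite regressor covariance, A2 then holds if the estimates converge at rate $o(n^{-1/4})$ to deterministic, affinely independent limits. Distinct limits arise in multitask networks. For components with constant step-sizes, $\boldsymbol K_n$ keeps fluctuating and A2 is an idealization. The case $\boldsymbol K_n=\boldsymbol K$ is the steady-state Gaussian approximation of [5], with temporal independence added.

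## III. COMBINATION FRAMEWORK

The combined error is $e_n=\boldsymbol\gamma_n^\top\boldsymbol e_n$. The scheme of [5, App. A] is

$$\gamma_n^{(i)}=\frac{\alpha_n^{(i)}+\delta}{\sum_j\alpha_n^{(j)}+M\delta},\qquad \alpha_{n+1}^{(i)}=\alpha_n^{(i)}+\nu\, e_n\,\mathrm{sgn}\Big\{\frac{e_n-e_n^{(i)}}{\sum_j\alpha_n^{(j)}+M\delta}\Big\}.\tag{1}$$

With $\boldsymbol\beta_n=(\boldsymbol\alpha_n+\delta\mathbf 1)/\nu$ and $S_n=\mathbf 1^\top\boldsymbol\beta_n$, it becomes

$$\boldsymbol\gamma_n=\boldsymbol\beta_n/S_n,\qquad \beta^{(i)}_{n+1}=\beta^{(i)}_n+e_n\,\mathrm{sgn}\{S_n(e_n-e_n^{(i)})\}.\tag{2}$$

Thus $\nu$ and $\delta$ only set the initial condition. We assume $S_0\neq0$; by A1, $S_n$ then a.s. never vanishes.

The EMSE of a coefficient vector is $J(\boldsymbol\gamma)=\boldsymbol\gamma^\top\boldsymbol K\boldsymbol\gamma-\sigma_z^2$, and that of component $i$ is $J_i=K_{ii}-\sigma_z^2$. The best affine combination and its EMSE are

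$$\boldsymbol\gamma^\star=\sigma^2\boldsymbol K^{-1}\mathbf 1,\qquad J^\star=\sigma^2-\sigma_z^2\le\min_iJ_i,\qquad\text{where }\sigma^{-2}=\mathbf 1^\top\boldsymbol K^{-1}\mathbf 1 .$$

**A3:** At least $M\wedge3$ entries of $\boldsymbol\gamma^\star$ are nonzero.

Ensemble averages are uninformative here. For $M\ge3$ and $\boldsymbol K_n=\boldsymbol K$, Lemma 5(c) gives $\mathbb E J(\boldsymbol\gamma_n)=\infty$ for all $n\ge1$. We use the time average

$$\bar J_n=\frac1n\sum_{t=1}^nJ(\boldsymbol\gamma_t),$$

and call the scheme universal if $\limsup\bar J_n\le\min_iJ_i$ a.s.

## IV. THEORETICAL ANALYSIS FOR THREE OR MORE STRATEGIES

### A. Universality index

The matrix $\boldsymbol K-\sigma^2\mathbf 1\mathbf 1^\top$ is positive semi-definite, with kernel spanned by $\boldsymbol\gamma^\star$. It is thus the Gram matrix of affinely independent vectors $\boldsymbol a_1,\dots,\boldsymbol a_M\in\mathbb R^{M-1}$ with $\sum_i\gamma_i^\star\boldsymbol a_i=\mathbf 0$. These are nonzero by A3. Put $\boldsymbol n_i=\boldsymbol a_i/\|\boldsymbol a_i\|$ and

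$$h_i=\gamma_i^\star\|\boldsymbol a_i\|,\qquad \omega=\boldsymbol h^\top\boldsymbol\gamma^\star>0,\qquad \Omega_{ij}=\tfrac2\pi\arcsin(\boldsymbol n_i^\top\boldsymbol n_j),$$

$$\boldsymbol H=\sum_i\frac{\boldsymbol a_i\boldsymbol a_i^\top}{\|\boldsymbol a_i\|},\qquad \boldsymbol B=\sum_{i,j}\Omega_{ij}\boldsymbol a_i\boldsymbol a_j^\top,\qquad \boldsymbol P=\boldsymbol I-\sum_i\gamma_i^\star\boldsymbol n_i\boldsymbol n_i^\top .$$

Let $\boldsymbol X$ solve $\boldsymbol H\boldsymbol X+\boldsymbol X\boldsymbol H=\boldsymbol B$. For $M\ge3$, define

$$D=1+\frac{2\,\omega\,\mathrm{trace}\{\boldsymbol P\boldsymbol X\}}{\boldsymbol h^\top\boldsymbol\Omega\boldsymbol h}.\tag{3}$$

The denominator is positive (Appendix C). The index depends on neither $\nu$, $\delta$ nor $\sigma_z$.

### B. Universality

**Universality Analysis Result 1:** Let $M\ge3$ and assume A1–A3. For every $\nu>0$ and every initial condition, the following hold a.s.

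(a) If $D>1$, then $0\le\bar J_n-J^\star\le n^{-\min\{1/2,\,D-1\}+o(1)}$. In particular, the scheme is universal.

(b) If $D<1$, then $\limsup\bar J_n=\infty$.

*Proof:* See Appendix B. ∎

**Universality Analysis Result 2:** Let $M\ge3$ and assume A1–A3. If $\boldsymbol\gamma^\star$ has no negative entry, then $D>1$.

*Proof:* See Appendix C. ∎

**Remark 1:** The threshold has an informal explanation. The denominator $|S_n|$ moves like a Bessel process of dimension $D$. For $1<D<2$, it returns to order one about $n^{1-D/2}$ times by time $n$. Each return yields a coefficient larger than $u$ with probability of order $1/u$. The largest squared error is then about $n^{2-D}$, which is negligible in a time average precisely when $D>1$.

### C. Behavior of $\boldsymbol\gamma_n$

**Stability Analysis Result 1:** Let $M\ge3$ and assume A1–A3. If $D>2$, then $\boldsymbol\gamma_n\to\boldsymbol\gamma^\star$ a.s. If $D<2$, then $\boldsymbol\gamma_n$ is a.s. unbounded. If $1<D<2$, then

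$$\limsup_{n\to\infty}\frac{\ln(1+J(\boldsymbol\gamma_n))}{\ln n}=2-D\quad\text{a.s.}$$

*Proof:* See Appendix B. ∎

## V. THEORETICAL ANALYSIS FOR TWO STRATEGIES

Let $M=2$. Write $\gamma_n$ and $\gamma^\star$ for the first coefficients, and put $\xi_n=e_n\,\mathrm{sgn}\{e_n^{(2)}-e_n^{(1)}\}$. Recursion (2) reads

$$\boldsymbol\beta_{n+1}=\boldsymbol\beta_n+\xi_n\big(\mathrm{sgn}\,\beta_n^{(2)},\,-\mathrm{sgn}\,\beta_n^{(1)}\big)^\top.\tag{4}$$

The increment is orthogonal to a subgradient of the $\ell_1$ norm. Hence $R_n=\|\boldsymbol\beta_n\|_1$ never decreases, whatever the data, and it increases only when an entry changes sign. For $0<\gamma_n<1$ we have $\gamma_{n+1}=\gamma_n+\xi_n/R_n$. This is the sign-regressor scheme of [5] with step-size $1/R_n$.

Let $\sigma_u^2=K_{11}+K_{22}-2K_{12}$, and let $\zeta_1,\zeta_2$ be independent standard Gaussian variables. For $x\neq0$, let $\theta(x)$ be the unique nonzero root of

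$$\mathbb E\exp\{\theta(\sigma\zeta_1-x\sigma_u|\zeta_2|)\}=1,\tag{5}$$

and let $\theta(0)=0$. This function is odd, continuous, and positive for $x>0$.

**Universality Analysis Result 3:** Let $M=2$ and assume A1–A3. For every $\nu>0$ and every initial condition, the following hold a.s.

(a) $\bar J_n\to J^\star$.

(b) If $0<\gamma^\star<1$, then

$$\limsup_{n\to\infty}J(\boldsymbol\gamma_n)=\min\{J_1,J_2\},\qquad \lim_{n\to\infty}\frac{\ln n}{R_n}=\Phi^\star\triangleq\int_0^{\gamma^\star\wedge(1-\gamma^\star)}\theta(x)\,dx .$$

*Proof:* See Appendix D. ∎

**Remark 2:** In case (b), the scheme lowers its own step-size each time it crosses a pure strategy. It thereby generates a logarithmic schedule, like the critical one in simulated annealing [13]. Its recurrent fluctuations reach the level of the better component and, in the limit, go no further.

## VI. ANALYTICAL EXAMPLES

*1) Exchangeable strategies.* Let $M\ge3$, with all EMSEs equal and all cross-EMSEs equal. The $\boldsymbol a_i$ form a regular simplex, and (3) gives

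$$D=1+\frac{M-2}{M-1}\Big(\frac{M^2}{\tau}-1\Big),\qquad \tau=M-\frac2\pi M(M-1)\arcsin\frac1{M-1}<\frac M2 .$$

Hence $D>2$, with $D=5$ for $M=3$. The coefficients converge a.s. although $\nu$ is constant.

*2) Failure for every step-size.* Take regressor covariance $\boldsymbol I_2$ and three strategies with limiting weight errors $(1,1)$, $(1,-1)$ and $(0.9,0)$. These vectors serve as the $\boldsymbol a_i$. Then $\boldsymbol\gamma^\star=(-4.5,-4.5,10)$, $\Omega_{12}=0$, $\Omega_{13}=\Omega_{23}=1/2$, and

$$\boldsymbol H=\mathrm{diag}\{\sqrt2+0.9,\sqrt2\},\qquad\boldsymbol B=\mathrm{diag}\{4.61,2\},\qquad\boldsymbol P=\mathrm{diag}\{-4.5,5.5\}.$$

We obtain $\mathrm{trace}\{\boldsymbol P\boldsymbol X\}\approx-0.593$, $\omega\approx147.28$ and $\boldsymbol h^\top\boldsymbol\Omega\boldsymbol h\approx47.45$, so $D\approx-2.68$. Although $J^\star=0$, the time-averaged EMSE is unbounded. By continuity, this persists for all nearby $\boldsymbol K$. Yet by Universality Analysis Result 3, the scheme is universal on any two of these three strategies.

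## VII. CONCLUSION AND PERSPECTIVES

Under A1–A3, the universality of scheme (1) depends on the geometry of the component errors and not on its step-size. The scheme attains the best affine combination in time average for $M=2$ and for $D>1$, and it fails for $D<1$. Universality at $D=1$ and convergence at $D=2$ remain open. So does the case of temporally correlated or non-Gaussian errors, where the thresholds may change.

## Appendix A: Preliminary Lemmas

A prime denotes the value at the next instant, and $\mathbb E_n,\mathbb P_n$ denote conditioning on $\mathcal F_n$. Constants $c,C>0$ vary from line to line. In one-step bounds they do not depend on $n$, on the state, or on $\varepsilon_0$ below. We use two standard facts.

- **(RS)** [14]: If $X_n,A_n,B_n\ge0$ are adapted and $\mathbb E_nX_{n+1}\le X_n+A_n-B_n$, then a.s. on $\{\sum A_n<\infty\}$, $X_n$ converges and $\sum B_n<\infty$.
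- **(BC)** (conditional Borel–Cantelli lemma): For adapted $X_n\in[0,1]$, the series $\sum X_{n+1}$ and $\sum\mathbb E_nX_{n+1}$ a.s. converge or diverge together.

*Reduction.* Let $\varepsilon_n=\varepsilon_0n^{-1/4}$. Condition on $\mathcal F_{n_0}$. From the first $n\ge n_0$ with $\|\boldsymbol K_n-\boldsymbol K\|>\varepsilon_n$ onward, replace the errors by independent $\mathcal N(\mathbf 0,\boldsymbol K)$ vectors. By A2, nothing is replaced with probability tending to one as $n_0\to\infty$. We may thus assume a deterministic start at $n_0\geq1$ and $\|\boldsymbol K_n-\boldsymbol K\|\le\varepsilon_n$, with $\varepsilon_0$ as small as each argument needs. Sums start at $n_0$.

*One step.* Recursion (2) is odd in $\boldsymbol\beta$, so we replace $\boldsymbol\beta$ by $-\boldsymbol\beta$ whenever $S<0$. With $s_i=\mathrm{sgn}\{e-e^{(i)}\}$,

$$\boldsymbol\beta'=\pm(\boldsymbol\beta+e\boldsymbol s),\qquad S'=|S+e\,\mathbf 1^\top\boldsymbol s| .$$

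Put $\boldsymbol y=\sum_i\gamma^{(i)}\boldsymbol a_i$, so that $J(\boldsymbol\gamma)-J^\star=\|\boldsymbol y\|^2$ and $\|\boldsymbol\beta\|\asymp S(1+\|\boldsymbol y\|)$. Let $\ell(\boldsymbol y)=\|\boldsymbol y\|^2\wedge\|\boldsymbol y\|$. The variable $r=1+\|\boldsymbol e\|$ has Gaussian tails, and $|e|\le C(1+\|\boldsymbol y\|)r$.

**(F1)** Call a step a *push* if $|e|>\max_i|e^{(i)}|$. Then $e\boldsymbol s=|e|\mathbf 1$. On other steps, $|e|\le r$. The standard deviation of $e$ is $\asymp1+\|\boldsymbol y\|$. So as $\|\boldsymbol y\|\to\infty$, we have $|e|\to\infty$ in probability and $\mathbb P_n(\text{push})\to1$.

**(F2)** The differences $e^{(i)}-e^{(j)}$ determine $\boldsymbol s$. Given them, $e$ is Gaussian with variance $(\mathbf 1^\top\boldsymbol K_n^{-1}\mathbf 1)^{-1}\asymp1$.

**(F3)** Call a step *balanced* if $\mathbf 1^\top\boldsymbol s=0$. For $M\ge3$, $\mathbb P_n(\text{balanced})\le1-c$. For large $\boldsymbol y$, this follows from (F1). For bounded $\boldsymbol y$, take $j$ with $\gamma^{(j)}\ge1/M$. The variables $e-e^{(i)}$, $i\ne j$, have a nonsingular covariance. By compactness they are all positive with probability at least $c$, and then $\mathbf 1^\top\boldsymbol s\ge M-2$.

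**(F4)** $\|\boldsymbol\beta'\|_\infty\ge|e|$. Indeed, $\sum_i\beta^{(i)}(e-e^{(i)})=0$, so $\sum_i(\beta^{(i)}+es_i)(e-e^{(i)})=e\sum_i|e-e^{(i)}|$.

**Lemma 1:** There is $\varrho$ such that $Z=S(\|\boldsymbol y\|/\varrho-1)$ a.s. satisfies $Z_n\le2\ln n$ eventually, and $\sum_{t\le n}\exp(Z_t/2)=O(n)$.

*Proof:* Let $\varrho\ge2\max_i\|\boldsymbol a_i\|$. Then $Z'-Z\le-|e|$ on a push, and $Z'-Z\le2Mr$ otherwise. For large $\varrho$, (F1) gives $\mathbb E_n\exp(Z'-Z)\le1/2$ whenever $Z>0$. Thus $\mathbb E_n\exp Z'\le\frac12\exp Z+C$ always. So $\mathbb E\exp Z_n$ is bounded, which gives the first claim.

For $X=\exp(Z/2)$, we get $\mathbb E_nX'\le X/\sqrt2+C$, and $X'-\mathbb E_nX'$ is bounded in $L^2$. Summation and the martingale strong law give the second claim. ∎

Let $\boldsymbol Q$ solve $\boldsymbol Q\boldsymbol H+\boldsymbol H\boldsymbol Q=\boldsymbol P/\omega$, and put

$$b=\sigma^2\mathrm{trace}\{\boldsymbol Q\boldsymbol B\}=\sigma^2\mathrm{trace}\{\boldsymbol P\boldsymbol X\}/\omega,\qquad v=\sigma^2\boldsymbol h^\top\boldsymbol\Omega\boldsymbol h/\omega^2 .$$

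For $M\ge3$, this gives

$$b+(p-1)v/2=v(p+D-2)/2.\tag{6}$$

**Lemma 2:** For each $\eta>0$, there are smooth functions $W_\pm=S\exp\varphi_\pm(\boldsymbol y)$ on $\{S>0\}$ with the following properties.

(a) $W_+\asymp\|\boldsymbol\beta\|$ and $W_-\asymp S$. Their derivatives of order $j\geq1$ are $O(\|\boldsymbol\beta\|^{1-j})$. The function $\varphi_-$ equals its minimum for all large $\boldsymbol y$.

(b) Near $\boldsymbol y=\mathbf 0$, $W_\pm=\boldsymbol h^\top\boldsymbol\beta/\omega+S\boldsymbol y^\top(\boldsymbol Q\pm\eta\boldsymbol I)\boldsymbol y+O(S\|\boldsymbol y\|^3)$.

(c) $\pm\nabla W_\pm^\top\,\mathbb E_n\{e\boldsymbol s\}\le-c\,\ell(\boldsymbol y)+C\varepsilon_n^2$.

*Proof:* First let $\boldsymbol K_n=\boldsymbol K$, and put $k=\sqrt{2/\pi}$. Gaussian regression shows that $\boldsymbol m=\mathbb E_n\{e\boldsymbol s\}$ has entries

$$m_i(\boldsymbol y)=k\,\boldsymbol y^\top(\boldsymbol y-\boldsymbol a_i)/\|\boldsymbol y-\boldsymbol a_i\|,$$

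with $0/0=0$. Expanding at $\mathbf 0$ and using $\sum_i\gamma_i^\star\boldsymbol a_i=\mathbf 0$,

$$\boldsymbol h^\top\boldsymbol m=k\,\boldsymbol y^\top\boldsymbol P\boldsymbol y+O(\|\boldsymbol y\|^3).\tag{7}$$

Let $\boldsymbol H(\boldsymbol y)=\sum_i(\boldsymbol y-\boldsymbol a_i)(\boldsymbol y-\boldsymbol a_i)^\top/\|\boldsymbol y-\boldsymbol a_i\|$. By affine independence, $\boldsymbol H(\boldsymbol y)\succeq c\boldsymbol I$ on bounded sets. For $W=S\exp\varphi$,

$$\nabla W^\top\boldsymbol m=\exp(\varphi)\,\mathcal L\varphi,\qquad\mathcal L\varphi=\mathbf 1^\top\boldsymbol m-k\nabla\varphi^\top\boldsymbol H(\boldsymbol y)\boldsymbol y .$$

Take a smooth, compactly supported $\varphi_0$ with $S\exp\varphi_0=\boldsymbol h^\top\boldsymbol\beta/\omega+S\boldsymbol y^\top\boldsymbol Q\boldsymbol y$ near $\mathbf 0$. By (7) and the definition of $\boldsymbol Q$, $\mathcal L\varphi_0=O(\|\boldsymbol y\|^3)$.

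Set $\varphi_\pm=\varphi_0\pm\int_0^{\|\boldsymbol y\|}g_\pm$, with $g_\pm\ge0$ smooth. This adds $\mp kg_\pm\,\boldsymbol y^\top\boldsymbol H(\boldsymbol y)\boldsymbol y/\|\boldsymbol y\|$ to $\mathcal L\varphi_0$. Let $A=1+\max_i\|\boldsymbol a_i\|$. Take $t_1>2A$ such that $\varphi_0=0$ and all $m_i\ge k\|\boldsymbol y\|/2$ for $\|\boldsymbol y\|\ge t_1$. Choose $g_\pm$ as follows.

- On $[0,t_0]$, let $g_\pm(t)\ge2\eta t$, with equality near zero. Take $t_0$ so small that the added term has size at least $2|\mathcal L\varphi_0|$.
- On $[t_0,t_1]$, take $g_\pm$ so large that its size is at least $|\mathcal L\varphi_0|+1$.
- Let $g_-=0$ beyond $t_1+1$, with $\int_{t_1}^{t_1+1}g_-\ge\sup|\varphi_0|$. For $\|\boldsymbol y\|\ge t_1$, we get $\mathcal L\varphi_-\ge\mathbf 1^\top\boldsymbol m\ge c\|\boldsymbol y\|$.
- Let $g_+(t)\ge1/(t-A)$ beyond $t_1$, with equality beyond $t_1+1$. Equality makes $W_+$ a multiple of $\|\sum_i\beta^{(i)}\boldsymbol a_i\|-AS$, whose derivative along $\boldsymbol m$ is at most $-\mathbf 1^\top\boldsymbol m$. A larger $g_+$ only lowers $\mathcal L\varphi_+$, so $\mathcal L\varphi_+\le-c$ for $\|\boldsymbol y\|\ge t_1$.

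This proves (a) and (b), and (c) for $\boldsymbol K_n=\boldsymbol K$.

In general, $\boldsymbol m_n=\mathbb E_n\{e\boldsymbol s\}$ differs from $\boldsymbol m$ by $O(\varepsilon_n(1+\|\boldsymbol y\|))$, which suffices away from $\mathbf 0$. Near $\mathbf 0$, it is smooth in $(\boldsymbol y,\boldsymbol K_n)$ and vanishes at the optimum $\boldsymbol y_n^\star=O(\varepsilon_n)$ for $\boldsymbol K_n$. Hence

$$\boldsymbol m_n(\boldsymbol y)-\boldsymbol m(\boldsymbol y)=-\boldsymbol m(\boldsymbol y_n^\star)+O(\varepsilon_n\|\boldsymbol y\|+\varepsilon_n^2).$$

Since $\nabla W_\pm=\boldsymbol h/\omega+O(\|\boldsymbol y\|)$, (7) shows that the left side of (c) changes by $O(\varepsilon_n\|\boldsymbol y\|+\varepsilon_n^2)$. Young's inequality concludes. ∎

**Lemma 3:** Let $W=W_+$ and $0<p\le2$. There are $S_{\rm o}\ge1$, and $C_0$ independent of $\eta$, such that for $S\ge S_{\rm o}$,

$$\mathbb E_n\Big(\frac{W'}W\Big)^p\le1-c\frac{\|\boldsymbol y\|^2\wedge1}{S}+\frac{p[b+(p-1)v/2]+C_0\eta}{S^2}+\frac{C\varepsilon_n^2}S .\tag{8}$$

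*Proof:* We have $\|e\boldsymbol s\|\le C\|\boldsymbol\beta\|r/S$ and $W'\le CWr$. For small $c_0$, the event $\{r>c_0S\}$ contributes $O(\exp(-cS^2))$. Off this event, the denominator keeps its sign and $\|e\boldsymbol s\|\le\|\boldsymbol\beta\|/2$. Taylor's formula gives

$$\mathbb E_n(W'/W)^p=1+p\nabla W^\top\boldsymbol m_n/W+q(\boldsymbol y,\boldsymbol K_n)/S^2+O(S^{-3}),$$

where $q$ is bounded, and continuous at $(\mathbf 0,\boldsymbol K)$. At that point, $e$ is independent of $\boldsymbol s$ and $\mathbb E\{e^2\boldsymbol s\boldsymbol s^\top\}=\sigma^2\boldsymbol\Omega$. Lemma 2(b) therefore gives $q(\mathbf 0,\boldsymbol K)=p[b+(p-1)v/2]+O(\eta)$.

Moreover, $q\le q(\mathbf 0,\boldsymbol K)+\eta+C(\|\boldsymbol y\|^2\wedge1)$. For large $S$, the last term is absorbed by the negative term from Lemma 2(c). ∎

For a constant $\kappa\ge S_{\rm o}$, define

$$U=\frac{\kappa+\|\boldsymbol\beta\|}S\,1\{S<S_{\rm o}\}.$$

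If $S<S_{\rm o}$, then $U\ge1$, $1+\|\boldsymbol y\|\le CU$ and $W_+'\le CUr$. Combining this with (8) for $p=1$, with $S_{\rm o}$ large, we obtain in every state

$$\mathbb E_nW_+'\le W_+-c\,\ell(\boldsymbol y)+C\big[(1+S)^{-1}+\varepsilon_n^2+U\big].\tag{9}$$

**Lemma 4:** Let $M\ge3$, $0<|p|<1$ and $p>2-D$. Then

$$\sum_{t\le n}\mathbb E(1+S_t)^{p-2}\le Cn^{\max\{p,0\}/2}.$$

*Proof:* Let $W=W_-$, and let $\Delta$ be $W'-W$ clipped to $[-W^{1/4},W^{1/4}]$. For bounded $\boldsymbol y$, we have $|W'-W|\le Cr$, so the expansion in Lemma 3 applies and clipping is negligible. For large $\boldsymbol y$, Lemma 2(a) gives $W'-W\ge\exp(\min\varphi_-)(S'-S)$, and (F1) applies. In both cases $W'-W\ge-Cr$. With Lemma 2(b)–(c), we find a small $t_*$ such that, for large $W$,

$$\mathbb E_n\Delta\ge\frac{b-C_0\eta}W-C\varepsilon_n^2\quad\text{and}\quad\mathbb E_n\Delta^2\le v+\eta\qquad\text{if }\|\boldsymbol y\|\le t_*,$$

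$$\mathbb E_n\Delta\ge c\quad\text{and}\quad\mathbb E_n\Delta^2\le W^{1/2}\qquad\text{otherwise.}$$

Put $T=\sqrt n$, $\psi(x)=x^{p-1}(1\wedge T/x)^{p+1}$ and $f_n(x)=\int_{w_0}^{\max\{x,w_0\}}\psi$, with $w_0$ large. For $W\ge w_0$, Taylor's formula gives

$$\mathbb E_nf_n(W')-f_n(W)\ge\psi(W)\Big[\mathbb E_n\Delta-(\vartheta+o(1))\frac{\mathbb E_n\Delta^2}{2W}\Big]-o(W^{-3}),$$

where $\vartheta=1-p$ if $W\le T/2$, and $\vartheta=2$ otherwise. There are three cases.

- If $w_0\le W\le T/2$, then $\varepsilon_n^2\le\varepsilon_0^2/W$. By (6), the bracket is at least $c/W$ for small $\eta$ and $\varepsilon_0$.
- If $W\ge w_0$ and $W>T/2$, the right side is at least $-CT^{p-2}$.
- If $W<w_0$, then $f_n(W)=0$, and (F2)–(F3) give $\mathbb P_n(W'\ge2w_0)\ge c$.

Since $f_{n+1}\ge f_n$, in all cases

$$\mathbb E_nf_{n+1}(W')\ge f_n(W)+c(1+S)^{p-2}-Cn^{p/2-1}.$$

Sum over time and use $f_n\le Cn^{\max\{p,0\}/2}$. ∎

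**Lemma 5:** Let $M\ge3$, and put $\Xi'=U'\,1\{\text{unbalanced}\}$, with $\Xi_{n_0}=0$.

(a) For large $\kappa$ and $0<p\le2$, $\mathbb E_n\{U'^p-\Xi'^p\}\le(1-c)U^p$.

(b) $\mathbb P_n(\Xi'>u)\le C\exp(-c_1S^2)/u$ for some $c_1>0$ and all $u>0$.

(c) On each compact subset of $\{S>0\}$, $\mathbb P_n(\|\boldsymbol y'\|>u)\ge c/u$ for all $u\ge1$.

*Proof:* (a) A balanced step keeps $S$ and is not a push, so $U'\le U(1+Cr/\kappa)$. Apply (F3).

(b) If $\Xi'>0$, then $|e|\le S+S_{\rm o}$, and $S\le Cr$ by (F1). Hence $\kappa+\|\boldsymbol\beta'\|\le C(1+\|\boldsymbol y\|)r$. So $\Xi'>u$ forces $|S+je|\le C(1+\|\boldsymbol y\|)r/u$ for some integer $1\le|j|\le M$.

Let $\lambda$ be $e$ divided by its standard deviation. Then $\lambda$ lies within $Cr/u$ of one of $2M$ fixed points. Regressing $\boldsymbol e$ on $\lambda$ gives $\mathbb P_n(\lambda\in I,\,r\ge x)\le C|I|\exp(-cx^2)$ for every interval $I$. Sum over the events $x\le r<x+1$, for integers $x\ge S/C-1$.

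(c) By (F3), with probability at least $c$ the step is unbalanced and the differences in (F2) are bounded by a constant. So $\mathbb P_n(S'\le x)\ge cx$ for $x\le1$. If $S'\le S/2$, then $|e|\ge S/(2M)$, and (F4) gives $\|\boldsymbol\gamma'\|_\infty\ge c/S'$. ∎

Since $\Xi'$ is zero or at least one, part (b) implies, for $0<q<1<p$,

$$\mathbb E_n\Xi'^q\le C\exp(-c_1S^2),\qquad\mathbb E_n\big\{(\Xi'/\sqrt n)^p\wedge1\big\}\le C\exp(-c_1S^2)/\sqrt n .\tag{10}$$

## Appendix B: Proof of Universality Analysis Result 1 and Stability Analysis Result 1

Throughout, $W=W_+$.

*1) Case $D>1$.* Fix $\max\{0,2-D\}<p<1$. Splitting at $1+S_t=\sqrt n$, Lemma 4 gives $\sum_{t\le n}\mathbb E(1+S_t)^{-1}\le C\sqrt n$. With Lemma 5(a) and (10), it also gives $\sum_{t\le n}\mathbb EU_t^q\le Cn^{p/2}$ for every $0<q<1$.

Apply Markov's inequality and the Borel–Cantelli lemma along powers of two. Using $\sum U_t\le(\sum U_t^q)^{1/q}$ and letting $q\uparrow1$, we get a.s.

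$$\sum_{t\le n}(1+S_t)^{-1}\le n^{1/2+o(1)},\qquad\sum_{t\le n}U_t\le n^{p/2+o(1)}.$$

By (9) and (RS) applied to $W_n/n^a$, the series $\sum\ell(\boldsymbol y_n)/n^a$ converges for every $a>1/2$. Thus $\sum_{t\le n}\ell(\boldsymbol y_t)\le n^{1/2+o(1)}$.

If $S_t\ge S_{\rm o}$, Lemma 1 gives $\|\boldsymbol y_t\|\le C\ln t$ for large $t$. Otherwise $\|\boldsymbol y_t\|\le CU_t$. Therefore

$$\sum_{t\le n}\|\boldsymbol y_t\|^2\le n^{\max\{1/2,p\}+o(1)},\qquad\|\boldsymbol y_n\|^2\le n^{p+o(1)}.$$

Letting $p\downarrow\max\{0,2-D\}$ proves Universality Analysis Result 1(a). It also proves the upper bound $2-D$ in Stability Analysis Result 1.

*2) Case $D>2$.* Lemma 4 with a negative $p$ gives $\sum(1+S_n)^{-3}<\infty$ a.s. Let $\Gamma=\|\boldsymbol y\|^4\wedge1$. For $\|\boldsymbol y\|<1$ and large $S$, the expansion used in Lemma 3 gives

$$\mathbb E_n\Gamma'-\Gamma\le\frac{-c\|\boldsymbol y\|^4+C\varepsilon_n\|\boldsymbol y\|^3}S+\frac{C\|\boldsymbol y\|^2}{S^2}+\frac C{S^3}\le\frac C{nS}+\frac C{S^3}.$$

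Hence $\mathbb E_n\Gamma'\le\Gamma+Cn^{-3/2}+C(1+S)^{-3}$, a bound that is trivial in all other states. By (RS), $\Gamma_n$ converges. Its limit is zero by case 1.

*3) Case $D<2$.* For $0<p<\min\{2,2-D\}$, put

$$V_p=W^p+C_1U^p,\qquad N_p=U^p+W^p/(1+S)^2 .$$

For $S\ge S_{\rm o}$, use (8) and (6) with small $\eta$, together with $\varepsilon_n^2/S\le\varepsilon_0^2(S^{-2}+n^{-1})$. For $S<S_{\rm o}$, use $W'\le CUr$ and Lemma 5(a), with $C_1$ large. In both cases,

$$\mathbb E_n\{V_p'-C_1\Xi'^p\}\le(1+C\varepsilon_0^2/n)V_p-cN_p .\tag{11}$$

Comparing $1+S$ with $\sqrt n$ also gives

$$N_p+V_p/n\ge c\big[(1+S)^{p-2}+(1+S)^p/n\big]\ge c\,n^{p/2-1}.\tag{12}$$

Fix $0<q<\min\{1,2-D\}$. The function $N_q\exp(c_1S^2)$ tends to infinity as $\boldsymbol\beta$ leaves the compact subsets of $\{S>0\}$. By (10) and (11), there is thus a compact set $\mathcal B\subset\{S>0\}$ with

$$\mathbb E_nV_q'\le(1+C\varepsilon_0^2/n)V_q-cN_q+C\,1\{\boldsymbol\beta\in\mathcal B\}.$$

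For $a>0$, let $\mathcal E_a$ be the event $\sum n^{-a}1\{\boldsymbol\beta_n\in\mathcal B\}<\infty$. Applying (RS) to $V_q/n^a$, with $\varepsilon_0$ small, gives

$$\sum_n n^{-a}(N_q+V_q/n)<\infty\quad\text{a.s. on }\mathcal E_a.\tag{13}$$

For $a=q/2$ this contradicts (12), so $\mathbb P(\mathcal E_{q/2})=0$.

Whenever $\mathbb P(\mathcal E_a)=0$, Lemma 5(c) and (BC) show that $\|\boldsymbol y_{n+1}\|>Ln^a$ infinitely often, for every $L$. That is,

$$\limsup\|\boldsymbol y_n\|/n^a=\infty\quad\text{a.s.}\tag{14}$$

Letting $q\uparrow\min\{1,2-D\}$ completes Stability Analysis Result 1.

*4) Case $D<1$.* Take also $1<p<\min\{2,2-D\}$, with $\eta$ and $S_{\rm o}$ suitable for both $p$ and $q$. On $\mathcal E_{1/2}$, (13) gives $\sum\exp(-c_1S_n^2)/\sqrt n<\infty$. By (10) and (BC), $\sum\Xi_n^p/n^{p/2}<\infty$ there.

Apply (RS) to the nonnegative process $(V_p-C_1\Xi^p)/n^{p/2}$, using (11) and $A_n=C_1\Xi_n^p/n^{p/2}$. It yields $\sum n^{-p/2}(N_p+V_p/n)<\infty$ on $\mathcal E_{1/2}$, contrary to (12). Hence $\mathbb P(\mathcal E_{1/2})=0$, and (14) holds with $a=1/2$. Since $\bar J_n\ge\|\boldsymbol y_n\|^2/n$, Universality Analysis Result 1(b) follows. ∎

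## Appendix C: Proof of Universality Analysis Result 2

Let $\boldsymbol g\sim\mathcal N(\mathbf 0,\boldsymbol I_{M-1})$ and $s_i=\mathrm{sgn}\{\boldsymbol a_i^\top\boldsymbol g\}$, so that $\boldsymbol\Omega=\mathbb E\{\boldsymbol s\boldsymbol s^\top\}$. Every linear relation among the $\boldsymbol a_i$ is a multiple of $\boldsymbol\gamma^\star$. By A3, no two of them are parallel. Thus $\boldsymbol h^\top\boldsymbol s$ jumps across $\boldsymbol a_i^\perp$ whenever $h_i\neq0$, and $\boldsymbol h^\top\boldsymbol\Omega\boldsymbol h>0$.

The vector $\sum_is_i\boldsymbol a_i$ has covariance $\boldsymbol B$. Its cross-covariance with $\boldsymbol g$ is $\sqrt{2/\pi}\,\boldsymbol H$, which is nonsingular. So $\boldsymbol B\succ0$, and hence $\boldsymbol X\succ0$.

If all $\gamma_i^\star\ge0$, then $\boldsymbol P=\sum_i\gamma_i^\star(\boldsymbol I-\boldsymbol n_i\boldsymbol n_i^\top)\succeq0$, with trace $M-2>0$. Therefore $\mathrm{trace}\{\boldsymbol P\boldsymbol X\}>0$. ∎

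## Appendix D: Proof of Universality Analysis Result 3

Since $\limsup|e_n|=\infty$ a.s., (F4) gives $R_n\uparrow\infty$. After the first step, both entries of $\boldsymbol\beta$ are a.s. nonzero. Steps are balanced exactly when $0<\gamma<1$.

### Part (a)

Call an unbalanced step ending with $S<1$ a *landing*. Once $R>1$, every step ending with $S<1$ is a landing.

A Gaussian density with variance $\asymp1$ is bounded on $[-\frac12,\frac12]$ by $C$ times its integral over $[-1,1]$, whatever its mean. By (F2), the $j$-th landing therefore occurs and has $S\le j^{-3/2}$ with probability at most $Cj^{-3/2}$. This happens for finitely many $j$.

When $S<1\le R$, (F1) and (F4) give $\mathbb P_n(R'\ge R+1)\ge c$. By the martingale strong law, $R\ge cj$ at the $j$-th landing for all large $j$. Consequently $S_n\ge R_n^{-2}$ eventually.

For large $n$, $\|\boldsymbol y_n\|>2\varrho$ implies $Z_n\ge cR_n$, and hence $1+\|\boldsymbol y_n\|^2\le CR_n^6=o(\exp(Z_n/2))$. Lemma 1 gives

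$$\sum_{t\le n}(1+\|\boldsymbol y_t\|^2)\,1\{\|\boldsymbol y_t\|>2\varrho\}=o(n).\tag{15}$$

At the other instants, $S_t\ge cR_t\to\infty$. Also $U\le C(1+\|\boldsymbol y\|)$ once $R\ge1$. So the error terms in (9) sum to $o(n)$.

Finally, $|W_+'-W_+|\le C(1+\|\boldsymbol y\|)r$. This follows from Lemma 2(a), and from $S\le Mr$ when the denominator changes sign. By (15), the conditional variances of these increments sum to $O(n)$. Summing (9) and using the martingale strong law gives $\sum_{t\le n}\ell(\boldsymbol y_t)=o(n)$. With (15), this proves (a).

### Part (b)

By symmetry, assume $\gamma^\star\ge1/2$. Under $\boldsymbol K$, the variable $\xi$ has the law of $\sigma\zeta_1-(\gamma-\gamma^\star)\sigma_u|\zeta_2|$. The strict inequalities below persist under $\boldsymbol K_n$ for small $\varepsilon_0$. Let $0<\eta<1/2$.

*Step 1: lower bound on $R_n$.* Put

$$\Psi(\gamma)=\int_0^\gamma\psi,\qquad\psi(x)=\max\{\theta(x-\gamma^\star),0\}+\eta,$$

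so that $\Psi(1)=\Phi^\star+\eta$. By (5), convexity and compactness, there is $T\ge1$ with $\mathbb E_n\exp\{\psi(\gamma)(\xi\wedge T)\}\ge1+2c$ on $[0,1]$. For large $R$, the function $f(\gamma)=\exp\{R\Psi(\gamma\wedge1)\}$ thus satisfies $\mathbb E_nf(\gamma')\ge(1+c)f(\gamma)$ on $(0,1-T/R)$.

During a stay in this interval, $R$ is constant and $f\ge1$. On exit to the left, $f\le1$. By optional stopping, the mean length of the stay is at most $C\exp\{R\Psi(1)\}$ times the probability of exit to the right.

After an exit to the right, either $R$ has grown by at least one or $|\beta^{(2)}|\le T$. From any state with $|\beta^{(2)}|\le T$, the next step raises $R$ by at least one with probability at least $c$. Hence the mean time spent in $(0,1)$ while $R\in[j,j+1)$ is at most $C\exp\{j\Psi(1)\}$.

Outside $[0,1]$, $R$ is constant and $S<R$. There, the increments of $S$, truncated above at a large constant, have mean at least $c$. Each stay outside therefore has mean length at most $CR$.

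The total time with $R\in[j,j+1)$ thus has mean at most $Cj\exp\{j\Psi(1)\}$. By the Borel–Cantelli lemma, it is eventually below $\exp\{j(\Phi^\star+2\eta)\}$. As $\eta$ is arbitrary,

$$\liminf R_n/\ln n\ge1/\Phi^\star .\tag{16}$$

Let $I=(-1,2)$. Call a step from $I$ *large* if $|\xi|>R^{3/4}$. By (16) and Gaussian tails, there are finitely many large steps.

*Step 2: a supermartingale.* For $\gamma\in I$ and $|\xi|\le R/12$, (4) gives

$$\gamma'-\gamma=\chi(\gamma)\xi/R+O(\xi^2/R^2),\qquad\chi(\gamma)=\max\{1,(2\gamma-1)^2\}.$$

Define $\Phi(\gamma)=\int_{\gamma^\star}^\gamma\theta(x-\gamma^\star)/\chi(x)\,dx$ on $I$, and extend it continuously by constants. Then $R|\Phi(\gamma')-\Phi(\gamma)|\le C|\xi|$ for all $\xi$. Since $\theta$ is odd, $\{\Phi\le\Phi^\star\}=[2\gamma^\star-1,1]$.

Let $\mathcal Z=\{\Phi<\epsilon\}$, with $\epsilon>0$ small. By (5), strict convexity and dominated convergence, there is $\lambda>0$ such that

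$$\mathbb E_n\exp\{\rho[\Phi(\gamma')-\Phi(\gamma)]+\lambda(R'-R)\}\le1-c\tag{17}$$

for $\gamma\in I\setminus\mathcal Z$, $R$ large and $R/4\le\rho\le(1-\eta)R$. Here we used $R'-R\le2|\xi|$. By Jensen's inequality, $\exp(\rho\Phi)$ is a supermartingale on $I\setminus\mathcal Z$ for smaller $\rho>0$ too.

*Step 3: returns to $\mathcal Z$.* The step on which $R$ first passes a large integer $j$ starts or ends in $(0,1)$. So it ends within $o(1)$ of $[0,1]$. Let $R_*\ge j$ be the new value of $R$. If $\gamma\notin\mathcal Z$, let $z\in\{0,1\}$ be the endpoint on the same side of $\mathcal Z$ as $\gamma$.

Apply (17) with $\rho=R_*/2$. Stop when $\gamma$ enters $\mathcal Z$, $\gamma$ leaves $I$, $R$ exceeds $(1+\eta)R_*$, or a large step occurs. The factor $1-c$ makes this time a.s. finite. Initially $\Phi\le\Phi(z)+o(1)$. Without a large step, $\gamma$ cannot jump over $\mathcal Z$, and $R$ increases only within $o(1)$ of $z$. So leaving $I$, or exceeding $(1+\eta)R_*$, would raise $\rho\Phi+\lambda R$ by at least $cR_*$.

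By the maximal inequality, this has probability at most $\exp(-cj)$, which is summable. Thus for all large $j$, $\gamma$ visits $\mathcal Z$ before $R$ exceeds $(1+\eta)R_*$. In particular, it visits $\mathcal Z$ infinitely often.

*Step 4: excursions.* Split time at the visits to $\mathcal Z$. Consider an excursion starting at a late time $t$, and a level $a\le\Phi(-1)\wedge\Phi(2)$. Step 2, with $\rho=(1-\eta)R_t$, gives

$$\mathbb P_t(\Phi\text{ reaches }a\text{ during the excursion})\le C\exp\{-(1-\eta)(a-\epsilon)R_t\}.\tag{18}$$

For $a>\Phi^\star$ and small $\eta,\epsilon$, this is summable in $t$ by (16). By (BC), $\limsup\Phi(\gamma_n)\le\Phi^\star$, that is, $\limsup|\gamma_n-\gamma^\star|\le1-\gamma^\star$. Equality holds because $R_n\to\infty$ forces $\gamma_n\notin(0,1)$ infinitely often. Since $J-J^\star=\sigma_u^2(\gamma-\gamma^\star)^2$, the first claim of (b) follows.

Finally, take $a=\Phi^\star$ and small $\epsilon$ in (18). Among excursions starting with $R_t\ge(1+3\eta)\ln t/\Phi^\star$, only finitely many leave $(0,1)$. Only an excursion that leaves $(0,1)$ can increase $R$. By Step 3 and the absence of late large steps, a late excursion multiplies $R$ by at most $1+2\eta$. Hence

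$$\limsup R_n/\ln n\le(1+2\eta)(1+3\eta)/\Phi^\star .$$

Letting $\eta\downarrow0$ and using (16) proves the second claim. ∎
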